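\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\pd}{\partial}

\title{Boundedness of optimal controls in a leader-follower opinion formation model: one topic versus several}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Fokker-Planck-type leader-follower system in which the leaders' drift is controlled. The control is penalised in $L^2$, with respect to Lebesgue measure or to the follower density, and no bound is imposed on it. For one opinion variable, non-degenerate diffusion, positive Lipschitz initial data and costs of at most linear growth in the leader density, we prove that optimal controls exist and that every square-integrable optimal control is bounded and solves the first-order optimality system. No smallness condition is needed, although the penalty is supercritical. The compromise functions may be Lipschitz or of sharp bounded confidence type; with the follower-weighted penalty, the leader-follower one must be Lipschitz. A smooth example shows that bounded optimal controls can fail to exist in every dimension $d\ge2$. Finally, for a single non-interacting species whose linear running and terminal costs have a common minimum point, we find a pointwise inequality which certifies a solution of the optimality system as the unique minimiser among bounded controls. For $d\ge3$ this inequality is also necessary, which gives explicit thresholds for existence and non-existence.
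\end{abstract}

\noindent\textbf{Keywords:} opinion formation, leaders, optimal control, Fokker-Planck-type system, regularity, global optimality

\noindent\textbf{MSC Classification:} 49N60, 49K20, 35Q84, 91D30

\section{Introduction}

This paper concerns the optimal control problem posed by D\"uring and Wright \cite{DW} for the kinetic leader-follower model of \cite{DMPW}, which builds on \cite{Tos}. A control $u$ is added to the drift of the leaders, and the followers feel it only through their interactions with the leaders. In three of the four cost functionals used in \cite{DW}, the price of the control is $\iint|u|^2$ or $\iint|u|^2g_F$, where $g_F$ is the follower density. Existence of optimal controls is obtained there in a ball of $L^2(0,T;L^\infty)$, following Albi \textit{et al.} \cite{ACFK}. The optimality system that is formally derived and solved numerically, however, belongs to the problem without this constraint. This raises the question of whether optimal controls stay bounded when the constraint is removed, so that the system describes the best strategy available to the leaders.

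The same question arises elsewhere in the control of Fokker-Planck equations, where existence theorems typically assume control bounds or a restricted form of the control \cite{AB,FG,AT}. The reason is scaling. In $d$ dimensions, a drift of size $1/\varepsilon$ acting on a length $\varepsilon$ for a time $\varepsilon^2$ competes with diffusion, but costs only $\varepsilon^d$. Concentrated leaders are therefore cheap to move, and the cost does not exclude singularities.

This difficulty is known in statistical mechanics, where $\iint|u|^2$ is the action of the Kipnis-Marchioro-Presutti model \cite{BGL}. Heydecker \cite{Hey} recently constructed singular trajectories of finite rate for $d\ge2$. He also showed that even for $d=1$, smooth trajectories of bounded action can approach one that contains a point mass. These results concern admissible trajectories. Ours concern \emph{optimal} ones, and are as follows.
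\begin{itemize}
\item For $d=1$, under assumptions (A1)--(A3) below, every optimal control in $L^2$ is bounded, whatever the size of the data and of the penalty parameter (Theorem~\ref{thm:main}). The constraint of \cite{DW,ACFK} is then inactive once it is large, and the optimality system holds rigorously.
\item For every $d\ge2$ there are smooth data of the same kind for which no bounded optimal control exists (Theorem~\ref{thm:example}).
\item For non-interacting leaders with constant diffusion $\sigma$, penalty parameter $\beta$, and linear costs with a common minimum point, a solution of the optimality system is globally optimal among bounded controls if the product of density and adjoint at time zero is at most $2\beta\sigma$. For $d\ge3$ the converse holds too (Theorem~\ref{thm:linear}).
\end{itemize}

Without interactions and running cost, the one-dimensional optimality system is a derivative nonlinear Schr\"odinger equation in imaginary time, as observed by Bettelheim, Smith and Meerson \cite{BSM}. Our main estimate uses the gauge transformation which relates the different forms of that equation \cite{WS}. We do not use integrability. The point is that the gauge potential and the transformed density both obey maximum principles, and that these survive interactions, weights and a suitable truncation. For $d\ge2$ we use instead the time reversal symmetry of the same system, familiar from fluctuation theory, and a convexity in the logarithm of the density.

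Section~\ref{sec:pde} introduces the equations, and Section~\ref{sec:ocp} states the control problem and the main theorem. The proof is given in Section~\ref{sec:proof}. Section~\ref{sec:multi} treats several opinion topics. Two auxiliary estimates are proved in the appendices.

\section{Partial differential equations}\label{sec:pde}

\subsection{Fokker-Planck-type system}

Let $\I=(-1,1)$ and $Q=(0,T)\times\I$. After absorbing constants, and the sign of the control, the system of \cite{DW} reads
\begin{align}
\pd_tg_L&=\pd_w\big((\K[g_L]-u)g_L\big)+\sigma_L\pd_w^2(D^2g_L),\label{eq:L}\\
\pd_tg_F&=\pd_w\big((\M[g_L]+\N[g_F])g_F\big)+\sigma_F\pd_w^2(D^2g_F),\label{eq:F}
\end{align}
with no-flux boundary conditions and initial data $g_L^0,g_F^0$. Here
\[
\K[g](w)=\int_\I P_L(w,v)(w-v)g(v)\,dv,
\]
and $\M$, $\N$ are defined in the same way from $\tilde P$, $P_F$. The transposed operators are denoted by $\K^*,\M^*,\N^*$. We assume:
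\begin{itemize}
\item[(A1)] $\sigma_L,\sigma_F>0$ and $D\in C^2(\bar\I)$ is strictly positive. The data $g_L^0,g_F^0$ are strictly positive Lipschitz probability densities on $\bar\I$.
\item[(A2)] Each of $P_L,\tilde P,P_F$ is Lipschitz or is a multiple of $\mathbf 1_{\{|w-v|<r\}}$.
\end{itemize}
If $g$ is extended by zero, then
\[
\pd_w\int_{w-r}^{w+r}(w-v)g(v)\,dv=\int_{w-r}^{w+r}g\,dv-rg(w+r)-rg(w-r).
\]
Hence in both cases of (A2) the three operators have bounded kernels, and
\begin{equation}\label{eq:K}
\K,\M,\N,\K^*,\M^*,\N^*\ \text{ are bounded from }L^1\text{ to }W^{1,1}\text{ and from }L^\infty\text{ to }W^{1,\infty}.
\end{equation}

\subsection{Basic estimates}

We write $\|\cdot\|_\gamma$ for the $L^\gamma$ norm in space, and $L^1L^\infty$ for $L^1(0,T;L^\infty)$, and so on. Subscripts $t$ and $w$ denote derivatives. Consider the no-flux problem
\begin{equation}\label{eq:FP}
\rho_t=\Delta\rho-\nabla\cdot(B\rho)\quad\text{in }(0,T)\times\I^d
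\end{equation}
with bounded $B$. Reflection turns it into a periodic problem with bounded drift, and we use the following standard facts \cite{Aro,LSU}.
\begin{itemize}
\item The fundamental solution has two-sided Gaussian bounds. The evolution preserves mass and order, and contracts $L^1$.
\item For a positive Lipschitz datum, $\rho$ and $1/\rho$ are bounded in a H\"older norm in terms of the datum, $T$ and $\|B\|_{L^\infty}$. Also $\rho\in L^2H^1$ and $\rho_t\in L^2(H^1)'$.
\item If moreover $d=1$, then $\rho_w\in L^\gamma(Q)$ for every finite $\gamma$. This follows from maximal regularity for the distribution function $F=\int_{-1}^w\rho$, which solves $F_t=F_{ww}-BF_w$.
\end{itemize}
The Neumann heat semigroup satisfies $\|\nabla e^{t\Delta}\phi\|_\gamma\le Ct^{-1/2}\|\phi\|_\gamma$ for $1\le\gamma\le\infty$. Together with Duhamel's formula, this gives well-posedness of the nonlocal equations below for bounded controls.

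Put $h=\log\rho$. Testing \eqref{eq:FP} with $\theta/\rho$, where $\theta\in L^\infty\cap L^2H^1$ and $\theta_t\in L^2(H^1)'$, gives
\begin{equation}\label{eq:log}
\frac{d}{dt}\int\theta h=\int\theta_th+\int(\nabla h-B)\cdot(\theta\nabla h-\nabla\theta).
\end{equation}
For $\theta=1$ this is the balance of the logarithmic entropy which appears in \cite{BGL}.

\begin{lemma}\label{lem:energy}
Let $d=1$, and let $\rho$ solve \eqref{eq:FP} with bounded $B$ and a positive Lipschitz probability density as datum. Then
\[
\iint h_w^2\le\iint B^2-2\int h(0),\qquad
\iint\rho^2\le\int_0^T\|\rho\|_\infty\,dt\le T+\frac12\iint h_w^2 .
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:log} with $\theta=1$, Young's inequality and $\int h(T)\le0$. For the second, note that $\rho(t)$ takes the value $1/2$, and that $\int|(\sqrt\rho)_w|\le\frac12\|h_w\|_2$.
\end{proof}

The next lemma is a one-dimensional form of the Aleksandrov-Krylov estimate, see \cite{Kry}.

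\begin{lemma}\label{lem:max}
Let $\ell\in C(\bar Q)$ and $a,\ell_w\in L^4(Q)$. Suppose that
$\ell_t=\ell_{ww}+a\ell_w+f_1+f_2$
holds weakly, with bounded, non-positive outward normal derivative. Then
\[
\sup_Q\ell\le\sup\ell(0)+\|f_1\|_{L^1L^\infty}+C(T)\big(1+\|a\|_{L^2(Q)}\big)\|f_2\|_{L^2(Q)}.
\]
\end{lemma}
\begin{proof}
Fix $t_1\le T$ and a smooth probability density $\phi^1$, and let $a_n$ be the truncation of $a$ at levels $\pm n$. Let $\phi$ solve $-\phi_t=\phi_{ww}-(a_n\phi)_w$ with no-flux conditions and $\phi(t_1)=\phi^1$. Then $\phi$ is at most twice the solution with datum $\frac12\phi^1+\frac14$. By Lemma~\ref{lem:energy}, $\|\phi\|_{L^2}\le C(1+\|a\|_{L^2})$. Testing with $\phi$ gives
\[
\int\ell(t_1)\phi^1\le\sup\ell(0)+\int_0^{t_1}\!\!\int\big(f_1+f_2+(a-a_n)\ell_w\big)\phi .
\]
Since $(a-a_n)\ell_w\to0$ in $L^2$ and $\phi^1$ is arbitrary, the claim follows.
\end{proof}

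\section{PDE-constrained optimal control}\label{sec:ocp}

\subsection{Optimal control problem}

For controls in $L^2$ we do not assume that the state is unique. We minimise instead over all pairs for which the state equation makes sense.

\begin{definition}
A \emph{weak pair} $(g_L,u)$ consists of $u\in L^2(Q)$ and $g_L\in L^1(Q)$ such that $g_L(t)$ is a probability density for almost every $t$, $ug_L\in L^1(Q)$, and
\[
\iint\big(\varphi_t+\sigma_LD^2\varphi_{ww}+(u-\K[g_L])\varphi_w\big)g_L+\int\varphi(0)g_L^0=0
\]
for all $\varphi\in C^{1,2}(\bar Q)$ with $\varphi(T)=0$ and $\varphi_w(\cdot,\pm1)=0$.
\end{definition}

Such a $g_L$ is weakly continuous in time as a measure on $\bar\I$, which defines $g_L(T)$. Since $\M[g_L]$ is bounded, \eqref{eq:F} determines $g_F$.

\begin{problem}\label{prob1}
Minimise, over all weak pairs,
\[
J=\iint\big(G(t,w,g_L)+c_Fg_F\big)+\int\psi\,g_L(T)+\frac12\int\alpha\,|g_F(T)-g_\I|^2+\frac\beta2\iint m\,|u|^2,
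\]
where $\beta>0$ and either $m=1$ or $m=g_F$.
\end{problem}

We assume:
\begin{itemize}
\item[(A3)] The functions $c_F$, $g_\I$ and $\alpha\ge0$ are bounded, and $\psi$ is Lipschitz. The function $G(t,w,\rho)$ is $C^2$ on $\bar Q\times[0,\infty)$, with
\begin{equation}\label{eq:G}
|G_\rho|+|\nabla_wG_\rho|+(1+\rho)|G_{\rho\rho}|\le C .
\end{equation}
If $m=g_F$, then $\tilde P$ is Lipschitz.
\end{itemize}
This includes the two follower cost functionals of \cite{DW},
\[
\frac12\iint\big(|w-w_{dF}|^2+\beta|u|^2\big)g_F
\qquad\text{and}\qquad
\frac12\int|g_F(T)-g_\I|^2+\frac\beta2\iint|u|^2 .
\]
We do not treat the other two functionals of \cite{DW}. Nor do we treat coefficients $D$ which vanish at $\pm1$, as in the simulations there.

\subsection{First-order optimality conditions}

Let $m'$ denote the derivative of $m$ with respect to $g_F$. The adjoint system is
\begin{align}
-\pd_tp_L&=\sigma_LD^2\pd_w^2p_L+(u-\K[g_L])\pd_wp_L-\K^*[g_L\pd_wp_L]-\M^*[g_F\pd_wp_F]+G_\rho,\label{eq:pL}\\
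-\pd_tp_F&=\sigma_FD^2\pd_w^2p_F-(\M[g_L]+\N[g_F])\pd_wp_F-\N^*[g_F\pd_wp_F]+c_F+\tfrac\beta2m'u^2,\label{eq:pF}
\end{align}
with homogeneous Neumann conditions, $p_L(T)=\psi$ and $p_F(T)=\alpha(g_F(T)-g_\I)$. The optimality condition is
\begin{equation}\label{eq:opt}
\beta m\,u=-g_L\,\pd_wp_L .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $T,\beta>0$ be arbitrary. Then Problem~\ref{prob1} has a minimiser. There is a constant $N_0$, depending only on the data, such that every minimiser satisfies $\|u\|_{L^\infty(Q)}\le N_0$ and \eqref{eq:pL}--\eqref{eq:opt}.

In particular, for $M>\sqrt T\,N_0$ the constraint $\|u\|_{L^2L^\infty}\le M$ does not change the set of minimisers and is inactive at each of them.
\end{theorem}

\section{Boundedness of optimal controls}\label{sec:proof}

We first simplify the coefficients. Take as new opinion variable the affine function of $\int^wdv/D(v)$ which maps $\I$ onto itself. Push the densities forward, and rescale the control and time. Both diffusion coefficients become constant. The change of variables adds Lipschitz drifts, which can be absorbed into $\K$ and $\N$ because the densities have mass one. The kernels remain bounded, a Lipschitz kernel remains Lipschitz, and \eqref{eq:K} and \eqref{eq:G} are preserved. We may thus assume
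\[
D=1,\qquad\sigma_L=\beta=1,\qquad m=\omega\ \text{ or }\ m=\omega g_F,
\]
where $\omega\in C^2(\bar\I)$ is strictly positive.

We write $\rho=g_L$, $h=\log\rho$, $F=\int_{-1}^w\rho$ and $b=-\K[\rho]$. The drift in \eqref{eq:F} is bounded independently of the control. Hence $g_F$ and $m$ are bounded above and below by positive constants depending only on the data.

\subsection{Minimisation among bounded controls}

We add a term to the cost, which will later allow us to reach weak pairs.

\begin{proposition}\label{prop}
Let $\lambda\ge0$, let $\bar F:Q\to[0,1]$ be measurable, and set $J_\lambda=J+\lambda\iint(F-\bar F)^2$.
\begin{itemize}
\item[(a)] $J_\lambda$ has a minimiser $u$ among bounded controls, with $\|u\|_{L^\infty}\le N_0$ for a constant $N_0$ independent of $\bar F$. It satisfies \eqref{eq:pL}--\eqref{eq:opt}, with $2\lambda\int_w^1(F-\bar F)$ added to the right-hand side of \eqref{eq:pL}.
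\item[(b)] Suppose that $m=1$ and that $\K,G,c_F,\psi,\alpha$ vanish. Then $\|\pd_wp_L\|_{L^\infty}\le L$, where $L$ depends only on $\lambda$ and an upper bound for $T$. In particular, $L$ does not depend on $g_L^0$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a truncated problem.} Let $R>\|g_L^0\|_\infty$ and $N>0$. Choose a smooth function $s$ with $s(\rho)=\rho$ for $\rho\le R$, $0\le s'\le1$ and $s\le2R$. Replace \eqref{eq:L} by
\begin{equation}\label{eq:trunc}
\rho_t=\rho_{ww}-\big(b\rho+s(\rho)\xi\big)_w,\qquad|\xi|\le N,
\end{equation}
and replace $u$ by $\xi$ in the cost. This is \eqref{eq:FP} with $B=b+\xi s(\rho)/\rho$.

By the H\"older estimates, weak-$*$ convergence of $\xi$ implies uniform convergence of $(\rho,g_F)$. So the truncated problem has a minimiser. By Duhamel's formula and the implicit function theorem, $\xi\mapsto(\rho,g_F)$ is $C^1$ from $L^\infty(Q)$ to $C(\bar Q)^2$. The usual adjoint calculation then shows that, at a minimiser, $\xi$ is the projection of $-s(\rho)q/m$ onto $[-N,N]$. Here $q=p_w$, and
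\begin{gather}
-p_t=p_{ww}+\big(b+s'(\rho)\xi\big)q+f,\qquad p(T)=\psi,\qquad q(\cdot,\pm1)=0,\label{eq:p}\\
f=G_\rho-\K^*[\rho q]+f_1,\qquad f_1=-\M^*[g_F\pd_wp_F]+2\lambda\int_w^1(F-\bar F),\notag
\end{gather}
while $p_F$ solves \eqref{eq:pF} with $\xi$ in place of $u$. Linear theory gives $q\in L^\infty(Q)\cap L^2H_0^1$, which justifies the calculations below.

From now on $C$ denotes constants independent of $R$, $N$ and $\bar F$. All terms of the cost other than the control penalty are uniformly bounded. Comparison with $\xi=0$ and Lemma~\ref{lem:energy} therefore give
\begin{equation}\label{eq:en}
\|\xi\|_{L^2(Q)}+\|B\|_{L^2(Q)}+\|h_w\|_{L^2(Q)}+\|\rho\|_{L^2(Q)}+\|\rho\|_{L^1L^\infty}\le C .
\end{equation}
In Appendix~\ref{app:F} we deduce from this that
\begin{equation}\label{eq:foll}
\|f_1\|_{L^1W^{1,\infty}}+\|m_w\|_{L^\infty(Q)}+\|m_t\|_{L^2(Q)}+\|m_{ww}\|_{L^2(Q)}\le C .
\end{equation}

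\emph{Step 2: the gauge potential.} Put $z=\rho q$. Multiply \eqref{eq:trunc} by $q$ and the $w$-derivative of \eqref{eq:p} by $-\rho$, and add. We use
\begin{align*}
q\rho_{ww}-\rho q_{ww}&=(2zh_w-z_w)_w,\\
q(b\rho)_w+\rho(bq)_w&=(bz)_w+b_wz,\\
q(s\xi)_w+\rho(s'\xi q)_w&=(s'\xi z)_w+sq\,\xi_w .
\end{align*}
Moreover $sq\,\xi_w=-m\xi\xi_w$, since $sq=-m\xi$ where $|\xi|<N$, and $\xi_w=0$ almost everywhere else. The result is
\begin{equation}\label{eq:z}
z_t+z_{ww}=(a_1z)_w-e,
\end{equation}
where
\[
a_1=2h_w-b-s'\xi+\frac{m\xi^2}{2z},\qquad e=b_wz+\rho f_w+\tfrac12m_w\xi^2 .
\]
As $|m\xi|\le|z|$, the last term of $a_1$ is bounded; we set it to zero where $z=0$. Thus $a_1\in L^4(Q)$. By \eqref{eq:G} we have $\rho|\pd_w(G_\rho)|\le C\rho(1+|h_w|)$. Using also \eqref{eq:K}, \eqref{eq:en} and \eqref{eq:foll}, we find
\[
\|e(t)\|_1\le C\|\rho(t)\|_\infty\|z(t)\|_1+e_0(t),\qquad\int_0^Te_0\le C .
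\]
Test \eqref{eq:z} with $\eta'(z)$, where $\eta(z)=\sqrt{z^2+\varepsilon^2}$. Since $z$ vanishes at $\pm1$ and $z^2\eta''(z)\le\varepsilon$, Young's inequality gives $\frac{d}{dt}\int\eta(z)\ge-\frac\varepsilon4\|a_1\|_2^2-\|e\|_1$. Letting $\varepsilon\to0$, we obtain
\[
\|z(t)\|_1\le\|\psi_w\|_\infty+\int_t^T\|e\|_1 .
\]
Gronwall's lemma and \eqref{eq:en} now yield $\|z\|_{L^\infty L^1}+\|e\|_{L^1(Q)}\le C$.

Set $S=\int_{-1}^we$. By \eqref{eq:z} there is a function $Z$ with $Z_w=z$, $Z(T,-1)=0$ and
\begin{equation}\label{eq:Z}
Z_t+Z_{ww}=a_1Z_w-S .
\end{equation}
It satisfies homogeneous Neumann conditions. Lemma~\ref{lem:max}, applied backwards in time to $\pm Z$, gives
\begin{equation}\label{eq:Zb}
\|Z\|_{L^\infty(Q)}\le\|\psi_w\|_\infty+\|e\|_{L^1(Q)}\le C .
\end{equation}

\emph{Step 3: the bound $N$ is inactive.} By Step 2, $G_\rho-\K^*[z]$ is bounded by $C$. The drift in \eqref{eq:p} is at most $C(1+R|q|)$ in modulus. Lemma~\ref{lem:grad} of Appendix~\ref{app:grad} thus bounds $\|q\|_{L^\infty}$ by a constant which depends on $R$ but not on $N$. Hence $\xi=-s(\rho)q/m$ whenever $N\ge N(R)$, which we assume from now on.

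\emph{Step 4: the truncation at $R$ is inactive.} Let $[0,t_*]$ be the largest initial interval on which $\rho\le R$. Put $k=1/(2m)$. On this interval $\xi=-2kz$, so \eqref{eq:trunc} and \eqref{eq:Z} become
\begin{align*}
h_t&=h_{ww}+h_w^2-(b-2kz)_w-(b-2kz)h_w,\\
Z_t&=-z_w+2zh_w-bz+3kz^2-S .
\end{align*}
The key unknown is
\[
\ell=h+kZ .
\]
With $y=h_w+kz$ and $a_2=y+2kz-b$, the two equations combine to
\[
\ell_t=y_w+k_wz+a_2y-b_w-kS+k_tZ .
\]
Since $\ell_w=y+k_wZ$ and $\ell_{ww}=y_w+k_wz+k_{ww}Z$, this is the forward equation
\begin{equation}\label{eq:ell}
\ell_t=\ell_{ww}+a_2\ell_w-(b_w+kS)+(k_t-k_{ww}-a_2k_w)Z,
\end{equation}
with $\ell_w=b+k_wZ$ at $w=\pm1$.

By \eqref{eq:en}, $a_2=h_w-\frac32\xi-b$ is bounded in $L^2$. By \eqref{eq:K}, \eqref{eq:en} and Step 2, $b_w+kS$ is bounded in $L^1L^\infty$. By \eqref{eq:foll} and \eqref{eq:Zb}, the last term of \eqref{eq:ell} is bounded in $L^2$, and the boundary values of $\ell_w$ are bounded by some $C_1$.

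We apply Lemma~\ref{lem:max} to $\ell-C_1w^2$ on $[0,t_*]$. The subtraction adds the source $2C_1(1+a_2w)$, which is bounded in $L^2$. We conclude that $\ell\le C$, and hence that $\rho\le R_0$ on $[0,t_*]$, with $R_0$ independent of $R$, $N$ and $\bar F$. If $R>R_0$, continuity of $\rho$ forces $t_*=T$.

\emph{Step 5: proof of (a).} For $R>R_0$ and $N\ge N(R)$, every truncated minimiser $\xi$ is thus a control for \eqref{eq:L} with $\rho\le R_0$, and it satisfies the optimality system. Since now $|\xi|\le CR_0|q|$, Lemma~\ref{lem:grad} gives $|\xi|\le N_0$, with $N_0$ independent of $R$, $N$ and $\bar F$.

Fix such a pair $(R_1,N_1)$ with $N_1\ge N_0$, and let $u$ be a minimiser for it. Any bounded control $\hat u$ is admissible, with unchanged state and cost, for some larger pair $(R,N)$. A minimiser $\xi$ for that pair is in turn admissible for $(R_1,N_1)$, with unchanged state and cost. Therefore $J_\lambda(u)\le J_\lambda(\xi)\le J_\lambda(\hat u)$.

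\emph{Step 6: proof of (b).} Here $|f_w|\le2\lambda$ and $e=\rho f_w$. So $|S|\le2\lambda$, and $|Z|\le2\lambda T$ by \eqref{eq:Zb}. We have
\[
q_t+q_{ww}=(zq)_w-f_w,\qquad Z_t+z_w=2zh_w+\tfrac32z^2-S .
\]
Using $qz_w=qzh_w+zq_w$, we find that $Y=qe^{-Z/2}$ solves
\[
Y_t+Y_{ww}=zY_w+\tfrac12SY-e^{-Z/2}f_w ,
\]
and $Y$ vanishes for $t=T$ and for $w=\pm1$. The maximum principle bounds $Y$, and hence $q$, in terms of $\lambda$ and $T$ alone.
\end{proof}

\subsection{Minimisation among weak pairs}

It remains to exclude that a singular weak pair does as well as, or better than, the bounded minimisers. Part (b) of the proposition allows us to approximate such pairs.

\begin{lemma}\label{lem:dense}
Let $(\rho,B)$ be a weak pair for \eqref{eq:FP}, with $d=1$ and datum $g_L^0$. Then there are bounded drifts $B_n\to B$ in $L^2(Q)$ whose solutions satisfy $\rho_n\to\rho$ in $L^1(Q)$ and $\rho_n(T)\rightharpoonup\rho(T)$.
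\end{lemma}

\begin{proof}
\emph{Step 1: a Lipschitz value function.} Let $\bar F$ be the distribution function of $\rho$, and fix $\lambda>0$. For a probability density $\mu$, define
\[
V(t,\mu)=\inf\int_t^T\!\!\int\Big(\tfrac12u^2+\lambda(F-\bar F)^2\Big),
\]
where $u$ ranges over bounded drifts and the state starts from $\mu$ at time $t$. By $L^1$ contraction, $V(t,\cdot)$ is Lipschitz in $L^1$.

Let $\mu,\mu'$ be positive and Lipschitz. Take the optimal control and the adjoint $p$ for $\mu$ from Proposition~\ref{prop}. Keeping this control, we get
\[
V\big(t,\mu+\varepsilon(\mu'-\mu)\big)\le V(t,\mu)+\varepsilon\int p(t)(\mu'-\mu)+O(\varepsilon^2).
\]
The integral is at most $LW_1(\mu,\mu')$, where $W_1$ is the $L^1$ distance of the distribution functions. The same bound for the upper right derivative holds at every point of the segment from $\mu$ to $\mu'$. Hence
\begin{equation}\label{eq:V}
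V(t,\mu')\le V(t,\mu)+LW_1(\mu,\mu').
\end{equation}
By density, this holds for all probability densities.

\emph{Step 2: comparison with the weak pair.} Let $\tilde B\in C_c^\infty(Q)$. Choose a partition $0=t_0<\dots<t_n=T$ of mesh $\delta$ such that $\rho(t_i)\in L^1$ for $i<n$. Let $\rho^i$ solve \eqref{eq:FP} on $[t_i,t_{i+1}]$ with drift $\tilde B$ and datum $\rho(t_i)$.

For Neumann solutions of $\varphi_t+\varphi_{ww}+\tilde B\varphi_w=0$, the norm $\|\varphi_w\|_\infty$ grows backwards over a time $\delta$ by at most the factor $\Lambda_\delta=\exp(\delta\|\tilde B_w\|_{L^\infty})$. Testing $\rho-\rho^i$ with them gives
\[
W_1\big(\rho^i(t),\rho(t)\big)\le\Lambda_\delta\int_{t_i}^{t_{i+1}}\!\!\int|B-\tilde B|\rho\qquad(t_i\le t\le t_{i+1}).
\]
Now use the control $\tilde B$ on $[t_i,t_{i+1}]$, apply \eqref{eq:V} at $t_{i+1}$, and sum over $i$. Since distribution functions differ by at most one, we obtain
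\[
V(0,g_L^0)\le\tfrac12\iint\tilde B^2+(L+\lambda T)\Lambda_\delta\iint|B-\tilde B|\rho .
\]
Let $\delta\to0$, and then let $\tilde B\to B$ in $L^2(Q)\cap L^1(\rho\,dw\,dt)$. This gives $V(0,g_L^0)\le\frac12\iint B^2$.

Taking minimisers for $\lambda=n\to\infty$, we find bounded $B_n$ with $\|B_n\|_{L^2}\le\|B\|_{L^2}$ and $F_n\to\bar F$ in $L^2(Q)$.

\emph{Step 3: convergence of the densities.} By Lemma~\ref{lem:energy}, $\rho_n$ is bounded in $L^2(Q)$ and $h_n=\log\rho_n$ is bounded in $L^2H^1$. Outside a set of times of measure $C/K^2$, $\rho_n(t)$ belongs to the set of probability densities with $\|(\log\rho)_w\|_2\le K$. This set is compact in $C(\bar\I)$, so on it the density depends uniformly continuously on the distribution function. Thus $\rho_n$ is Cauchy in measure. It follows that $\rho_n\to\rho$ in $L^1(Q)$ and weakly in $L^2(Q)$, that $\rho>0$ almost everywhere, and that $h_n\rightharpoonup h=\log\rho$ in $L^2H^1$.

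\emph{Step 4: convergence of the drifts.} Along a subsequence, $B_n\rightharpoonup B'$ in $L^2$. Put $v_n=B_n-\pd_wh_n$ and $j_n=\rho_nv_n=-\pd_tF_n$. Then $j_n$ is bounded in $L^1(Q)$, and we must exclude concentration.

For large $K$ define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(\rho)=(\rho^2\log K)^{-1}\mathbf 1_{(K,K^2)}(\rho)$. Then $0\le\Phi(\rho)/\rho\le\Phi'(\rho)\le(K\log K)^{-1}$. The function $\pi=\rho\Phi'-\Phi$ increases from $0$ at $K$ to $1$ at $K^2$, and is constant otherwise. Test $\pd_t\rho_n+\pd_wj_n=0$ with $\Phi'(\rho_n)\varphi F_n$, where $\varphi\in C_c^\infty(Q)$. (Primitives of the density are standard multipliers in compressible fluid dynamics.) We get
\[
\iint\varphi\,\pi(\rho_n)j_n=-\iint F_n\Big(\Phi(\rho_n)\varphi_t+\Phi'(\rho_n)j_n\varphi_w+\varphi\,\rho_n^2\Phi''(\rho_n)\,v_n\,\pd_wh_n\Big).
\]
The right-hand side is $O(1/\log K)$, uniformly in $n$. In the remaining part $(1-\pi(\rho_n))\rho_nv_n$ of the flux, the factor in front of $v_n$ is bounded and converges in measure. Letting $n\to\infty$ and then $K\to\infty$, we find $j_n\to\rho(B'-h_w)$ in distributions.

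On the other hand, $j_n\to-\bar F_t=\rho(B-h_w)$. Hence $B'=B$, and $\|B_n\|_{L^2}\le\|B\|_{L^2}$ makes the convergence strong. Finally, $B_n\rho_n\rightharpoonup B\rho$ in $L^1(Q)$, so the weak formulation gives $\rho_n(T)\rightharpoonup\rho(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a weak pair $(\rho,u)$, apply Lemma~\ref{lem:dense} to $B=u-\K[\rho]$. The controls $u_n=B_n+\K[\rho_n]$ are bounded, have states $\rho_n$, and converge to $u$ in $L^2$. Also $\M[\rho_n]\to\M[\rho]$ in $L^\gamma L^\infty$ for every finite $\gamma$, so the follower densities converge uniformly by Duhamel's formula. Thus $J_\lambda(\rho_n,u_n)\to J_\lambda(\rho,u)$.

The minimiser of Proposition~\ref{prop}(a) therefore minimises $J_\lambda$ among all weak pairs. For $\lambda=0$ this proves existence.

Now let $(\bar\rho,\bar u)$ be any minimiser of $J$, and let $\bar F$ be its distribution function. Take $\lambda=1$, and let $(\rho,u)$ be given by Proposition~\ref{prop}(a). Then
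\[
J(\rho,u)+\iint(F-\bar F)^2\le J(\bar\rho,\bar u)=\min J ,
\]
so $F=\bar F$. The equation for $F$ gives $u\rho=\bar u\rho$, hence $u=\bar u$. The additional source in the adjoint equation vanishes. So $\bar u$ is bounded by $N_0$ and satisfies \eqref{eq:pL}--\eqref{eq:opt}.
\end{proof}

\section{Several opinion topics}\label{sec:multi}

We now show that Theorem~\ref{thm:main} is special to one dimension. It suffices to consider non-interacting leaders and costs which do not involve the followers. Let $\Omega=\I^d$ and $Q=(0,T)\times\Omega$. We call a function on $\Omega$ \emph{smooth} if its even periodic extension is $C^\infty$. Let $\rho_0$ be a smooth, strictly positive probability density.

\begin{problem}\label{prob2}
Minimise
\[
J(u)=\iint G(t,w,\rho)+\int\psi\rho(T)+\frac\beta2\iint|u|^2
\]
over $u\in L^\infty(Q;\mathbb R^d)$, subject to
\begin{equation}\label{eq:state}
\rho_t=\sigma\Delta\rho-\nabla\cdot(u\rho),\qquad\rho(0)=\rho_0,
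\end{equation}
and no-flux boundary conditions.
\end{problem}

Rescaling time and dividing the cost by $\beta\sigma$ reduces this to $\beta=\sigma=1$. We use this normalisation in Section~\ref{sec:tools} and in all proofs.

\subsection{Upper and lower bounds for the cost}\label{sec:tools}

For $d\ge2$, mass can be redistributed in arbitrarily short time at bounded cost. Singular behaviour of this kind is the subject of \cite{Hey}. We need an explicit constant, and give a direct construction.

Let $\Gamma_\varepsilon$ be the Neumann heat kernel at time $\varepsilon<1/2$, centred at a point of $\bar\Omega$. It is a sum of reflected Gaussians. At distance greater than $\sqrt\varepsilon|\log\varepsilon|$ from the centre, $\Gamma_\varepsilon$ and $\nabla\Gamma_\varepsilon$ are smaller than every power of $\varepsilon$. Up to errors of that size, $|\nabla\Gamma_\varepsilon|\le C\varepsilon^{-1/2}|\log\varepsilon|\,\Gamma_\varepsilon$. Hence
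\begin{equation}\label{eq:gauss}
\int_\Omega\Big(\frac{|\nabla\Gamma_\varepsilon|+\varepsilon^{-1/2}\Gamma_\varepsilon}{1+\Gamma_\varepsilon}\Big)^2\le C\varepsilon^{d/2-1}|\log\varepsilon|^{d+2}.
\end{equation}

\begin{lemma}\label{lem:jump}
Let $d\ge2$ and $\delta>0$, and let $\rho^0,\rho^1$ be smooth, strictly positive probability densities. For every sufficiently small $\tau$, there is a bounded control which steers $\rho^0$ exactly to $\rho^1$ in time $\tau$, with
\[
\int_0^\tau\!\!\int|u|^2\le4\int\Big(\log\frac{\rho^0}{\rho^1}\Big)_++\delta .
\]
\end{lemma}

\begin{proof}
Choose a smooth $\underline\rho$ with $0<\underline\rho<\min(\rho^0,\rho^1)$ and
$4\int\log(\rho^0/\underline\rho)\le4\int(\log(\rho^0/\rho^1))_++\delta/2$.
The excesses $\phi^i=\rho^i-\underline\rho$ have equal mass. Put $\vartheta=\tau/5$. Approximate $\phi^0,\phi^1$ by measures $\nu^0,\nu^1$ of that mass, each made of $n$ equal atoms, so closely that $\|e^{\vartheta\Delta}\nu^i-\phi^i\|_{C^1}\le C\vartheta$. Here $C$ does not depend on $\vartheta$ or $n$. For small $\varepsilon$ we define a path $\rho=\underline\rho+\phi$ in five stages.

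\begin{enumerate}
\item Interpolate $\phi$ linearly from $\phi^0$ to $e^{\vartheta\Delta}\nu^0$ in time $\vartheta$. The control given by $u\rho=\nabla\rho-\nabla\Delta^{-1}\rho_t$ is bounded by $C$, so this costs at most $C\vartheta$.

\item Run the heat flow backwards, from $e^{\vartheta\Delta}\nu^0$ to $e^{\varepsilon\Delta}\nu^0$. The control is $u=2\nabla h-\nabla\underline\rho/\rho$. By \eqref{eq:log} with $\theta=1$,
\[
\int|u|^2=\int|u-2\nabla h|^2-4\frac{d}{dt}\int h .
\]
Since $\rho\ge\underline\rho$, this stage costs at most $4\int\log(\rho^0/\underline\rho)+C\vartheta$.

\item Move the centres of the $n$ kernels along straight lines to the atoms of $\nu^1$, in time $\sqrt\varepsilon$. A moving kernel, together with its mirror images, carries a flux bounded by $C\varepsilon^{-1/2}\Gamma_\varepsilon$, whose normal component vanishes on $\pd\Omega$. By \eqref{eq:gauss} the cost is at most $C\sqrt\varepsilon+C_n\varepsilon^{(d-1)/2}|\log\varepsilon|^{d+2}$.

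\item Run the heat flow forwards, from $e^{\varepsilon\Delta}\nu^1$ to $e^{\vartheta\Delta}\nu^1$. The control is $\nabla\underline\rho/\rho$, and the cost is at most $C\vartheta$.

\item Interpolate linearly to $\phi^1$ in time $\vartheta$. Then hold $\rho^1$ with $u=\nabla\log\rho^1$ until time $\tau$. The cost is at most $C\vartheta$.
\end{enumerate}
Choosing first $\tau$ and then $\varepsilon$ small completes the proof.
\end{proof}

For lower bounds, let $0\le\theta\le1$ be as in \eqref{eq:log}, and set $X(h)=\theta\nabla h-\nabla\theta$. Completing the square in \eqref{eq:log} shows that every bounded control satisfies
\begin{equation}\label{eq:cal}
J(u)=\frac12\iint|u-2X(h)|^2+\mathcal C(h),
\end{equation}
where
\[
\mathcal C(h)=2\int\theta(0)\log\rho_0+\int\big(\psi e^h-2\theta h\big)(T)+\iint\Big(G(t,w,e^h)+2\theta_th+2X(h)\cdot\big(\nabla h-X(h)\big)\Big).
\]
Let $\bar\rho=e^{\bar h}$ be a reference path with $\psi\bar\rho(T)=2\theta(T)$. Write $\zeta=h-\bar h$, $E(\zeta)=e^\zeta-1-\zeta\ge0$ and
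\[
H=2\theta\nabla\bar h+2(1-2\theta)X(\bar h).
\]
Expanding gives
\begin{equation}\label{eq:exp}
\mathcal C(h)-\mathcal C(\bar h)=2\int\big(\theta E(\zeta)\big)(T)+\iint\Big(G(\rho)-G(\bar\rho)+2\theta_t\zeta+H\cdot\nabla\zeta+2\theta(1-\theta)|\nabla\zeta|^2\Big).
\end{equation}

\subsection{Linear cost functionals}

Let $G=c(w)\rho$. By a \emph{solution of the optimality system} we mean a bounded control with $\beta u=-\rho\nabla p$, where $\rho$ solves \eqref{eq:state} and
\[
-p_t=\sigma\Delta p+u\cdot\nabla p+c,\qquad p(T)=\psi,
\]
with Neumann conditions. Let $p^0$ be the solution of this last equation for $u=0$.

\begin{theorem}\label{thm:linear}
Let $c,\psi\ge0$ be Lipschitz and vanish at a common point $w_*\in\bar\Omega$. Consider the inequality
\begin{equation}\label{eq:crit}
\rho_0(w)\,p(0,w)\le2\beta\sigma\qquad\text{for all }w\in\bar\Omega .
\end{equation}
\begin{itemize}
\item[(a)] For every $d$, a solution of the optimality system which satisfies \eqref{eq:crit} is the unique minimiser of Problem~\ref{prob2}.
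\item[(b)] For every $d$, if $\max\rho_0p^0(0)<2\beta\sigma$, then the optimality system has exactly one solution, and it satisfies \eqref{eq:crit}.
\item[(c)] For $d\ge3$, every minimiser solves the optimality system and satisfies \eqref{eq:crit}.
\item[(d)] For $d\ge3$, there is no minimiser if $1/\psi\in L^1$ and $2\beta\sigma<\max\big(\rho_0/e^{\sigma T\Delta}(1/\psi)\big)$. If $c\not\equiv0$, there is no minimiser for all sufficiently small $\beta$.
\end{itemize}
\end{theorem}

For example, take $d\ge3$, $c=0$ and $\psi=|w-w_*|^2$. A bounded optimal control exists when $2\beta\sigma$ lies above the interval
\[
\Big[\max\frac{\rho_0}{e^{\sigma T\Delta}(1/\psi)},\ \max\rho_0\,e^{\sigma T\Delta}\psi\Big],
\]
and none exists when $2\beta\sigma$ lies below it. The endpoints involve the harmonic and the arithmetic mean of $\psi$ under the heat kernel. Both tend to $\max\rho_0\psi$ as $T\to0$, so the constant $2$ in (b) is sharp.

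\begin{proof}
If $c=\psi=0$ the statements are trivial. Otherwise, $p>0$ for $t<T$ for every bounded control.

For a solution of the optimality system, $\rho$ and $\nabla p$ are locally H\"older continuous on $[0,T)\times\bar\Omega$. By Schauder theory, $p$ and $\rho$ are classical there. A direct calculation shows that $p^*=2/\rho-p$ solves the time reverse of the equation for $p$:
\begin{equation}\label{eq:rev}
-p_t=\Delta p-\rho|\nabla p|^2+c,\qquad p_t^*=\Delta p^*-\rho|\nabla p^*|^2+c .
\end{equation}
Hence $\min p^*(t)$ is non-decreasing. In particular, \eqref{eq:crit} implies $\rho p\le2$ throughout $Q$.

(a) Denote the given solution by $(\bar\rho,\bar p,\bar u)$, and put $\theta=\bar\rho\bar p/2$. If $p^*$ vanished at some time in $(0,T)$, the strong maximum principle and uniqueness would give $c\equiv0$ and $p^*\equiv0$. Then $\psi=2/\bar\rho(T)$, contradicting $\psi(w_*)=0$. So $0<\theta<1$ in $Q$.

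We have $2X(\bar h)=-\bar\rho\nabla\bar p=\bar u$, and
\[
2\theta_t=\nabla\cdot\big(\bar p\nabla\bar\rho-\bar\rho\nabla\bar p-\bar u\bar\rho\bar p\big)-c\bar\rho=\nabla\cdot H-c\bar\rho .
\]
By \eqref{eq:cal} and \eqref{eq:exp}, every bounded control satisfies
\[
J(u)-J(\bar u)=\iint\Big(\tfrac12|u-2X(h)|^2+2\theta(1-\theta)|\nabla\zeta|^2+c\bar\rho E(\zeta)\Big)+2\int\big(\theta E(\zeta)\big)(T)\ge0 .
\]
Equality forces $\nabla\zeta=0$. Then $\zeta=0$ by conservation of mass, and $u=\bar u$.

(b) Minimise the truncated problem of Step 1 of Proposition~\ref{prop}, now in dimension $d$, with $b=0$, $m=1$ and $\lambda=0$. Then $\xi$ is the projection of $-s(\rho)\nabla p$ onto the ball of radius $N$. Since $s'\xi\cdot\nabla p\le0$, we have $0\le p\le p^0$. By Lemma~\ref{lem:grad}, the projection is inactive for $N\ge N(R)$.

As long as $\rho\le R$, the equations \eqref{eq:rev} hold, and they give
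\[
2/\rho\ge p^*\ge\delta:=\min\big(2/\rho_0-p^0(0)\big)>0 .
\]
For $R>2/\delta$ the truncation is therefore never reached, and $\xi$ solves the optimality system. Every solution has $p\le p^0$, hence satisfies \eqref{eq:crit}. By (a) there is only one.

(c) A minimiser $\bar u$ solves the optimality system, because $J$ is differentiable on $L^\infty$. Let $\chi\ge0$ be smooth and not identically zero. Put $\phi_0=\rho_0e^{-\chi}$ and $\mu=1-\int\phi_0$, and centre $\Gamma_\varepsilon$ at $w_*$.

By Lemma~\ref{lem:jump} we can steer $\rho_0$ to $\phi_0+\mu\Gamma_\varepsilon$ in a short time $\tau$, with $\iint|u|^2\le4\int\chi+\delta$. For $t>\tau$, let $\phi$ solve the state equation with drift $\bar u$ and $\phi(\tau)=\phi_0$. The density $\phi+\mu\Gamma_\varepsilon$ is then the state for the bounded control
\[
u=\bar u+\mu\,\frac{\nabla\Gamma_\varepsilon-\bar u\,\Gamma_\varepsilon}{\phi+\mu\Gamma_\varepsilon}.
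\]
Since $d\ge3$, \eqref{eq:gauss} shows that $\int_\tau^T\!\int|u-\bar u|^2\to0$ as $\varepsilon\to0$, uniformly in $\tau$. The running and terminal costs of $\phi$ add up to $\int p(\tau)\phi_0$. Those of $\mu\Gamma_\varepsilon$ tend to zero, because $c(w_*)=\psi(w_*)=0$.

Letting $\tau,\delta\to0$ and then $\varepsilon\to0$, minimality gives
\[
0\le2\int\chi+\int p(0)\rho_0(e^{-\chi}-1).
\]
Replace $\chi$ by $\eta\chi$, divide by $\eta$ and let $\eta\to0$. This proves \eqref{eq:crit}.

(d) Suppose that a minimiser exists. By (c) and \eqref{eq:rev},
\begin{equation}\label{eq:sub}
-p_t\ge\Delta p-\frac{2|\nabla p|^2}{p}+c\qquad(t<T).
\end{equation}
Thus $1/p$ is a subsolution of the backward heat equation, and $1/p(0)\le e^{t\Delta}(1/p(t))$.

Let $\mathcal P_t$ be the Markov operator from time $t$ to time $T$ for the optimal drift. Then $p(t)\ge\mathcal P_t\psi$, so $1/p(t)\le\mathcal P_t(1/\psi)$ by Jensen's inequality. If $1/\psi\in L^1$, the Gaussian bounds show that $\mathcal P_t(1/\psi)\to1/\psi$ in $L^1$ as $t\to T$. Hence $\rho_0/2\le1/p(0)\le e^{T\Delta}(1/\psi)$. This proves the first assertion.

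For the second, choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, $\max\chi=1$ and $c\ge c_0>0$ on its support. Let $\gamma$ be the infimum of $p/((T-t)\chi^2)$ over $\{t<T,\ \chi>0\}$. As $t\to T$, the lower limit of $p/(T-t)$ is at least $c_0$, uniformly on the support of $\chi$.

So if $\gamma<c_0$, the infimum is attained. At that point $p-\gamma(T-t)\chi^2$ has minimum zero, and \eqref{eq:sub} gives
\[
\gamma\ge-p_t\ge c_0-\gamma T\big(\|\Delta(\chi^2)\|_\infty+8\|\nabla\chi\|_\infty^2\big).
\]
In either case $\max p(0)\ge c_0/C(T,\chi)$. In the normalised variables $c_0$ is proportional to $1/\beta$. For small $\beta$ this contradicts \eqref{eq:crit}.
\end{proof}

\subsection{Non-existence for two or more topics}

The proof of (c) holds a concentrated group of leaders in place at no cost, and \eqref{eq:gauss} permits this only for $d\ge3$. We do not know whether minimisers can fail to exist for linear costs when $d=2$. Within the class \eqref{eq:G} they can, even if the additional topics do not enter the data.

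\begin{theorem}\label{thm:example}
Let $d\ge2$ and $\beta=\sigma=1$. There are $T>0$ and smooth data $\rho_0>0$, $\psi$ and $G$, which satisfy \eqref{eq:G} and depend on $w$ only through $w_1$, such that Problem~\ref{prob2} has no minimiser. Along every minimising sequence, the states converge in $L^1(Q)$ and the controls converge weakly in $L^2(Q)$ to a smooth pair $(\bar\rho,\bar u)$ which does not satisfy \eqref{eq:state}.
\end{theorem}

\begin{proof}
\emph{Step 1: the limiting pair.} Write $x=w_1$. Let $\chi:\mathbb R\to(0,\infty)$ be even and $C^\infty$, with $\chi(y)\ge|y|$ and equality for $|y|\ge1$. Solve $y'=j\chi(y)^2$, $y(0)=0$, with the constant $j$ chosen so that $y(1/4)=2$. For $|x|\le1/4$ put
\[
\varrho=\frac1{\chi(y)},\qquad\theta=\frac12\Big(1-\frac y{\chi(y)}\Big).
\]
Then $(2\theta-1)\varrho'-2\varrho\theta'=\varrho^2y'=j$ is constant. Near $x=1/4$ we have $\theta=0$, and $\varrho$ is affine.

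Extend $\theta$ by $0$ to the right and by $1$ to the left. Extend $\varrho$ to a smooth, even, positive function, constant near $\pm1$, such that $\varrho''\le0$ on $[1/4,x_1]$ and $\varrho''(x_1)<0$ for some $x_1\in(1/4,1)$. Multiply $\varrho$ by a constant so that it has mass one on $\Omega$.

Choose a smooth $\eta\ge0$, supported in $(1/4,1]$ and equal to a positive constant on $[x_1,1]$, such that $\eta>\varrho''$ on its support. Define
\[
\bar\rho=\varrho(x)+t\big(\eta(x)-\eta(-x)\big),\qquad\bar u=2X(\bar h),\qquad
\kappa\bar\rho=\bar\rho_t-\Delta\bar\rho+\nabla\cdot(\bar u\bar\rho).
\]
For $|x|\le1/4$ the flux is constant, so $\kappa=0$. For $\pm x>1/4$ we have $\kappa\bar\rho=\big(\pm(\eta-\varrho'')-t\eta''\big)(|x|)$.

Fix $T$ so small that $\bar\rho>0$ and $\eta-\varrho''>T|\eta''|$ on the support of $\eta$. Then $\bar\rho(t)$ is a probability density, $\kappa\not\equiv0$, and $\theta\kappa=-\kappa_-$, where $\kappa_-=\max(-\kappa,0)$. We take
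\[
\rho_0=\varrho,\qquad\psi=\frac{2\theta}{\bar\rho(T)},\qquad
G=\frac{\nabla\cdot H}{\bar\rho}\,\rho+\Lambda\Upsilon(\rho-\bar\rho),\qquad\Upsilon(s)=\sqrt{1+s^2}-1,
\]
with $\Lambda$ to be chosen. Clearly \eqref{eq:G} holds.

\emph{Step 2: lower bound.} The field $H=4\theta(1-\theta)\nabla\bar h-2(1-2\theta)\nabla\theta$ satisfies $|H|^2\le C\theta(1-\theta)$. Indeed, a non-negative function with bounded second derivatives controls the square of its gradient.

In \eqref{eq:exp}, write $\zeta=\zeta_1+\zeta_2$ with $\zeta_1=\max(\zeta,-1)$. Young's inequality gives
\[
H\cdot\nabla\zeta_2+2\theta(1-\theta)|\nabla\zeta|^2\ge-C\,\mathbf 1_{\{\zeta<-1\}} .
\]
After integration by parts, $H\cdot\nabla\zeta_1$ and the linear part of $G(\rho)-G(\bar\rho)$ combine to $(\nabla\cdot H)(e^\zeta-1-\zeta_1)$. Since $\Upsilon(s)$ is comparable to $\min(s^2,|s|)$,
\[
|e^\zeta-1-\zeta_1|+\mathbf 1_{\{\zeta<-1\}}\le C\,\Upsilon(\rho-\bar\rho).
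\]
For large $\Lambda$, \eqref{eq:cal} and \eqref{eq:exp} therefore yield
\begin{equation}\label{eq:low}
J(u)\ge\mathcal C(\bar h)+\frac12\iint|u-2X(h)|^2+\iint\Upsilon(\rho-\bar\rho).
\end{equation}

\emph{Step 3: upper bound.} Divide $[0,T]$ into intervals $[t_i,t_{i+1}]$ of length $\delta$. Starting from $\bar\rho(t_i)$, apply the control $\bar u$ until time $t_{i+1}-\delta^2$. By smoothness, the resulting density $\tilde\rho$ satisfies
\[
\log\big(\tilde\rho/\bar\rho(t_{i+1})\big)=-\delta\kappa(t_i)+O(\delta^2).
\]
Use Lemma~\ref{lem:jump}, with tolerance $\delta^2$, to reach $\bar\rho(t_{i+1})$ in a time less than $\delta^2$. Hold this density until $t_{i+1}$, which costs $O(\delta^2)$.

The resulting states end at $\bar\rho(T)$, and converge to $\bar\rho$ in $L^1(Q)$ as $\delta\to0$. Hence
\[
\inf J\le\iint G(\bar\rho)+\int\psi\bar\rho(T)+\frac12\iint|\bar u|^2+2\iint\kappa_- .
\]
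For the pair $(\bar\rho,\bar u)$, identity \eqref{eq:log} has the additional term $\int\theta\kappa=-\int\kappa_-$. The calculation leading to \eqref{eq:cal} thus shows that the right-hand side equals $\mathcal C(\bar h)$. So $\inf J=\mathcal C(\bar h)$.

\emph{Step 4: conclusion.} By \eqref{eq:low}, a minimising sequence satisfies $\rho_n\to\bar\rho$ in $L^1$ and $u_n-2X(h_n)\to0$ in $L^2$. The controls are bounded in $L^2$, so \eqref{eq:log} with $\theta=1$ bounds $h_n$ in $L^2H^1$. Thus $\nabla h_n\rightharpoonup\nabla\bar h$ and $u_n\rightharpoonup\bar u$. A minimiser would have to be $(\bar\rho,\bar u)$, which violates \eqref{eq:state} because $\kappa\not\equiv0$.
\end{proof}

\appendix

\section{A gradient bound for the adjoint equation}\label{app:grad}

The following estimate is classical in nature. We prove it by doubling the variables, a method due to Kruzhkov and to Ishii and Lions \cite{IL}.

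\begin{lemma}\label{lem:grad}
Let $p\in L^\infty W^{1,\infty}$ solve the Neumann problem
\[
-p_t=\Delta p+a\cdot\nabla p+f_1+f_2,\qquad p(T)=\psi,
\]
on $\I^d$. Suppose that $|a|\le A(1+|\nabla p|)$ and $\|\psi\|_{W^{1,\infty}}+\|f_1\|_{L^1W^{1,\infty}}+\|f_2\|_{L^\infty}\le A$. Then $\|\nabla p\|_{L^\infty}$ is bounded in terms of $A$, $T$ and $d$.
\end{lemma}

\begin{proof}
The maximum principle bounds $p$. Duhamel's formula bounds the solution $\hat p$ for $a=0$ in $L^\infty W^{1,\infty}$. After enlarging $A$, the difference $\phi=p-\hat p$ satisfies
\[
|\phi|\le A,\qquad|\phi_t+\Delta\phi|\le A(1+|\nabla\phi|^2),\qquad\phi(T)=0 .
\]
Extend $\phi$ evenly and periodically in space, and by zero for $t>T$. Since $\phi_t+\Delta\phi$ is bounded, $\nabla\phi$ is uniformly continuous. We may therefore mollify, using later times only, and assume that $\phi$ is smooth with $|\phi_t+\Delta\phi|\le A(2+|\nabla\phi|^2)$.

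Let $\Theta(s)=A^{-1}\log(1+Ks)$ and $s_0=1/(4A)$. Choose $K\ge4A$ so large that $\Theta(s_0)\ge2A$. Then $\Theta''=-A\Theta'^2$, and $\Theta'\ge2$ on $[0,s_0]$.

Suppose that $\phi(t,w)-\phi(t,v)-\Theta(|w-v|)$ has a positive maximum over $\{|w-v|\le s_0\}$. At the maximum, $t<T$ and $0<|w-v|<s_0$. Both gradients have modulus $\Theta'$, and $\phi_t(t,w)\le\phi_t(t,v)$. Vary $w$ and $v$ oppositely along $w-v$, and together in the orthogonal directions. This gives $\Delta\phi(t,w)-\Delta\phi(t,v)\le4\Theta''$. Hence
\[
-2A(2+\Theta'^2)\le-4A\Theta'^2 ,
\]
that is, $\Theta'^2\le2$, a contradiction. Thus $|\nabla\phi|\le K/A$.
\end{proof}

\section{Estimates for the followers}\label{app:F}

We prove \eqref{eq:foll}. Recall that $g_F$ and $b_F=\M[\rho]+\N[g_F]$ are bounded in terms of the data.

\emph{The adjoint.} Let $\gamma=\infty$ if $m=\omega$, and $\gamma=1$ if $m=\omega g_F$. Put $y(t)=\|\pd_wp_F(t)\|_\gamma$. Duhamel's formula for \eqref{eq:pF} gives
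\[
y(t)\le\frac C{\sqrt{T-t}}+C\int_t^T\frac{1+y(t')+\|m'\xi^2(t')\|_\gamma}{\sqrt{t'-t}}\,dt' .
\]
In the first case $m'=0$. In the second, $\|m'\xi^2\|_{L^1(Q)}\le C$ by \eqref{eq:en}. Multiplying by $e^{-K(T-t)}$ with $K$ large and integrating, we get $\int_0^Ty\le C$.

The operator $\M^*$ maps $L^\gamma$ to $W^{1,\infty}$. For $\gamma=\infty$ this is \eqref{eq:K}, and for $\gamma=1$ it holds because the kernel is then Lipschitz. The bound for $f_1$ follows.

\emph{The weight.} Only the case $m=\omega g_F$ needs proof. The distribution function $F_F$ of $g_F$ solves
\[
\pd_tF_F=\sigma_F\pd_w^2F_F+b_F\pd_wF_F
\]
with constant Dirichlet data. Hence $n=\pd_tF_F=\sigma_F\pd_wg_F+b_Fg_F$ vanishes at $\pm1$ and satisfies
\[
n_t=\sigma_Fn_{ww}+b_Fn_w+g_F\,\pd_tb_F .
\]
The kernel of $\M$ is Lipschitz, and $\N^*$ maps $L^1$ to $W^{1,1}$. Integration by parts therefore gives
\[
\|\pd_tb_F\|_\infty\le C\|\rho(B-h_w)\|_1+C\|n\|_\infty .
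\]
The first term on the right is bounded in $L^1(0,T)$ by \eqref{eq:en}. The maximum principle and Gronwall's lemma give $\|n\|_{L^\infty(Q)}\le C$. Testing with $n$ then gives $\|n_w\|_{L^2(Q)}\le C$.

These steps are justified by applying them to difference quotients of $F_F$ in time. The initial values of the quotients are uniformly bounded, because $F_F(0)\pm Ct$ are super- and subsolutions.

Finally, $\pd_wb_F$ is bounded, and
\[
\pd_tg_F=n_w,\qquad\sigma_F\pd_wg_F=n-b_Fg_F,\qquad\sigma_F\pd_w^2g_F=n_w-\pd_w(b_Fg_F).
\]
This proves the remaining bounds in \eqref{eq:foll}.

\end{document}
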